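# A short proof of nonparametric posterior concentration for BEAR models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian embedded autoregressive (BEAR) models describe biological sequences by Markov chains with Dirichlet priors on the transition probabilities and a prior on the lag. Amin, Weinstein and Marks showed that the posterior concentrates at a polynomial Hellinger rate when sequence length has an exponential moment, the Dirichlet parameters are bounded away from zero and infinity, and the prior weights of the submodels decay at a suitable speed. In this article we give a short, self-contained proof of their theorem. A single deterministic inequality between likelihood and marginal likelihood controls both the numerator and the denominator of the posterior, and no tests or coverings are needed. Under the original hypotheses our rate is at least as fast as the original one. The proof also applies when the prior's lower bound on stop probabilities is removed.

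## 1 Introduction

A distribution over sequences need not be Markov of any finite lag, so a consistent Markov model must let the lag grow with the data. The main theoretical result of Amin et al. [1, theorem 35] is that Bayesian inference achieves this. If the data-generating distribution is subexponential and the prior satisfies their condition 29, then the posterior given \(N\) sequences concentrates in a Hellinger ball with radius of order \(N^{-(1-c_1-c_2)/2}\), where \(c_1,c_2\) are prior hyperparameters.

Their proof, the only one we know of, rests on the testing theorem of Ghosal et al. [6]. To apply it they truncate the parameter space, bound the prior mass lost in the truncation, cover what remains by Hellinger balls, and estimate the prior mass of a Kullback–Leibler (KL) neighborhood. A projection algorithm on the simplex supplies the approximating Markov models. Other general methods remove only part of this work. Those of Walker et al. [10] and Zhang [11] avoid tests, but for the ordinary posterior they still require a covering of the model and a separate prior mass estimate. The results of Bhattacharya et al. [4] need no covering, but concern a tempered posterior.

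The closest antecedent of our argument is that of Walker and Hjort [9], reviewed in [2, section 3.1]. They split the likelihood ratio into two square roots. One has an explicit expectation, and the other is bounded by its value at the maximum likelihood estimate, whose behavior must be established separately. We instead split the *posterior density*, and bound one square root deterministically by an inequality of the kind used in universal coding [7]. The same inequality, evaluated at a single good parameter, bounds the marginal likelihood from below. What remains is a sum of square roots of prior weights, as in Barron and Cover [3] and Walker [8], and here it is simply a series over the submodel index.

Section 2 proves the deterministic inequality. Section 3 defines the prior, shows that a suitable prior exists for every subexponential distribution, and proves the concentration theorem. The only probabilistic tools are the inequalities of Markov, Chebyshev and Cauchy–Schwarz.

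### 1.1 Notation

We largely keep the notation of [1]. Let \(\mathcal B\) be a finite alphabet with \(|\mathcal B|\ge 2\), let \(\$\) be a stop symbol, and put \(\tilde{\mathcal B}=\mathcal B\cup\{\$\}\). The sample space \(S\) consists of the finite strings over \(\mathcal B\) followed by \(\$\). The length \(|X|\) counts the stop symbol, and \(p(Y\ldots)\) is the probability under \(p\) that a sequence begins with \(Y\). For a dataset \(\mathbf X=(X_1,\dots,X_N)\), write \(p(\mathbf X)=\prod_n p(X_n)\) and \(|\mathbf X|=\sum_n|X_n|\).

Expectations are taken under the data-generating distribution \(p^*\), and \(\mathbb E[Z;G]=\mathbb E[Z\mathbb 1_G]\). The Hellinger distance is given by
\[
d(p,p')^2=1-\sum_{X\in S}\sqrt{p(X)p'(X)},
\]
and \(B(p^*,\eta)\) is the Hellinger ball of radius \(\eta\) about \(p^*\). The relation \(a_n\lesssim b_n\) means that \(a_n\le Cb_n\) for some \(C>0\) and all large \(n\), and \(a_n\sim b_n\) means \(a_n\lesssim b_n\lesssim a_n\).

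**Definition 1.** The distribution \(p^*\) is *subexponential* if \(\mathbb E e^{t|X|}<\infty\) for some \(t>0\).

## 2 Finite-lag Markov models

In this section we fix the lag and show that no parameter value explains a dataset much better than the Dirichlet mixture does.

A lag \(L\) model draws each symbol given the preceding \(L\) symbols, padded on the left with a start symbol \(\emptyset\) where necessary. The set \(\mathcal B_L^o\) of these contexts has \(\sum_{l=0}^L|\mathcal B|^l\le 2|\mathcal B|^L\) elements. A parameter \(v\) assigns to each context \(k\) a row \(v_k\) in the probability simplex \(\Delta\) on \(\tilde{\mathcal B}\). The likelihood \(p_v(\mathbf X)\) is thus a product of \(|\mathbf X|\) entries of \(v\). When all stop probabilities are positive, \(p_v\) is a probability distribution on \(S\). Define
\[
\mathcal S(\nu',\nu,L)=\{v\in\Delta^{\mathcal B_L^o}\mid v_{k,\$}\ge\nu\text{ and }v_{k,b}\ge\nu'\text{ for all }k\text{ and all }b\in\mathcal B\}.
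\]

Throughout, the Dirichlet parameters satisfy \(0<a\le\alpha_{k,b}\le A<\infty\), uniformly over all lags. For \(0\le\nu<1\), let \(\Pi_{\nu,L}\) be the prior on \(\mathcal S(0,\nu,L)\) with independent rows, where \(v_k\) is \(\mathrm{Dirichlet}(\alpha_{k,b})_{b\in\tilde{\mathcal B}}\) conditioned to lie in \(\Delta_\nu=\{u\in\Delta\mid u_\$\ge\nu\}\).

The idea of the following proof is to shrink the whole parameter space toward \(v\). Every point of the shrunken copy has likelihood comparable to or larger than that of \(v\), even if \(v\) is on the boundary. We take this device from the analysis of universal portfolios by Blum and Kalai [5].

**Lemma 1.** *Fix \(\bar\nu\in[0,1)\). There is a constant \(K\), depending only on \(|\mathcal B|,a,A,\bar\nu\), such that for all \(L\ge1\), \(0\le\nu\le\bar\nu\), \(T\ge2\), all datasets with \(|\mathbf X|\le T\), and all \(v\in\mathcal S(0,\nu,L)\),*
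\[
p_v(\mathbf X)\le T^{K|\mathcal B|^L}\int p_w(\mathbf X)\,d\Pi_{\nu,L}(w).
\]

*Proof.* Put \(W_k=(1-\frac1T)v_k+\frac1T\Delta_\nu\), which lies in \(\Delta_\nu\) by convexity. If \(w_k\in W_k\) for all \(k\), then \(w\ge(1-\frac1T)v\) entrywise, so
\[
p_w(\mathbf X)\ge(1-\tfrac1T)^T\,p_v(\mathbf X)\ge\tfrac14\,p_v(\mathbf X).
\]

Use Lebesgue measure on \(\Delta\) in the coordinates \(b\in\mathcal B\). Since all entries are at most 1, the prior density of row \(k\) at \(w_k\in\Delta_\nu\) is at least \(D^{-1}\prod_{b\in\tilde{\mathcal B}}w_{k,b}^A\), where \(D=\int_\Delta\prod_b u_b^{a-1}du<\infty\). The substitution \(w_k=(1-\frac1T)v_k+\frac1Tu\) has Jacobian \(T^{-|\mathcal B|}\) and gives \(w_{k,b}\ge u_b/T\). Hence \(W_k\) has prior probability at least
\[
\kappa\,T^{-|\mathcal B|-A|\tilde{\mathcal B}|},\qquad\text{where }\kappa=D^{-1}\int_{\Delta_{\bar\nu}}\prod_b u_b^A\,du\in(0,1].
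\]
Integrating over \(\prod_kW_k\) alone, we obtain
\[
\int p_w(\mathbf X)\,d\Pi_{\nu,L}(w)\ge\tfrac14\left(\kappa\,T^{-|\mathcal B|-A|\tilde{\mathcal B}|}\right)^{2|\mathcal B|^L}p_v(\mathbf X).
\]
As \(T\ge2\), both \(\frac14\) and \(\kappa\) are bounded below by fixed negative powers of \(T\). \(\square\)

## 3 Consistency in the infinite \(L\) case

In this section we mix over submodels of increasing lag and study the resulting posterior. Following [1], we measure how well a submodel approximates \(p^*\) by
\[
\xi(\nu',\nu,L)=\inf_{v\in\mathcal S(\nu',\nu,L)}\mathbb E\log^2\frac{p^*(X)}{p_v(X)}.
\]

**Condition 2.** *The monotone sequences \(\nu_m\in(0,1)\) and \(L_m\in\{1,2,\dots\}\), and the distribution \(\pi\) on the positive integers, satisfy*
\[
\log\nu_m^{-1}\sim m^{c_1},\qquad|\mathcal B|^{L_m}\sim m^{c_2},\qquad\xi(\nu_m,\nu_m,L_m)\lesssim m^{-c_3},\qquad-\log\pi(m)\sim m^\omega,
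\]
*where \(c_1,c_2,c_3>0\) and \(\omega>c_2\). The prior \(\Pi\) draws \(m\) from \(\pi\) and then \(v\) from \(\Pi_m\). Here either \(\Pi_m=\Pi_{\nu_m,L_m}\) for all \(m\) (the restricted prior) or \(\Pi_m=\Pi_{0,L_m}\) for all \(m\) (the unrestricted prior).*

In both cases \(p_v\) is almost surely a probability distribution on \(S\), and the support \(\mathcal S_m\) of \(\Pi_m\) contains \(\mathcal S(\nu_m,\nu_m,L_m)\).

Condition 29 of [1] is the special case in which the prior is restricted and, with \(c=c_1+c_2\),
\[
c<1,\qquad c_3>2(1-c),\qquad c<\omega\le\frac{c\,c_3}{2(1-c)}.\tag{1}
\]
There the last two constraints are written as \(\delta>0\) and \(c<\omega\le c/(1-\delta)\), with \(\delta=1-2(1-c)/c_3\).

### 3.1 Approximating subexponential sequence distributions

Theorem 35 of [1] includes the assertion that such a prior can be chosen whenever \(p^*\) is subexponential, and we prove this first. As in [1], the approximating model follows \(p^*\) for \(L\) symbols and is uniform afterwards. To keep its entries above \(\nu\), we mix each row with the uniform row, which takes the place of their projection algorithm.

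**Proposition 3.** *Say \(\mathbb Ee^{t|X|}<\infty\) for some \(t>0\). If \(\log\nu_m^{-1}\sim m^{c_1}\) and \(|\mathcal B|^{L_m}\sim m^{c_2}\) with \(c_1,c_2>0\), then*
\[
\xi(\nu_m,\nu_m,L_m)\lesssim m^{-c_2t/\log|\mathcal B|}.
\]
*In particular, there is a restricted prior satisfying condition 2 and (1).*

*Proof.* Write \(s=|\tilde{\mathcal B}|\), \(L=L_m\) and \(\nu=\nu_m\), with \(m\) large enough that \(s\nu\le1/2\). If the context \(k\) is the padded form of a string \(Y\) with \(|Y|<L\) and \(p^*(Y\ldots)>0\), set \(u_{k,b}=p^*(Yb\ldots)/p^*(Y\ldots)\). Let all other rows of \(u\) be uniform, and put
\[
v_{k,b}=(1-s\nu)u_{k,b}+\nu .
\]
Then \(v\in\mathcal S(\nu,\nu,L)\), and the uniform rows are unchanged.

Say \(p^*(X)>0\). Along the first \(\min(L,|X|)\) symbols of \(X\), the entries of \(u\) telescope to the \(p^*\)-probability of that prefix, which is at least \(p^*(X)\). Each later symbol has probability \(1/s\) under \(v\). Since \(-\log(1-s\nu)\le2s\nu\),
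\[
Z:=\log\frac{p^*(X)}{p_v(X)}\le U:=2sL\nu+(|X|-L)_+\log s .
\]
The function \(2(e^{-z}-1+z)\) is nonnegative, and is at least \(z^2\) for \(z\le0\). Considering the two signs of \(Z\) gives
\[
Z^2\le U^2+2(e^{-Z}-1+Z)\le U^2+2U+2(e^{-Z}-1).
\]
Now \(\mathbb Ee^{-Z}\le\sum_Xp_v(X)=1\), and \(\mathbb E(|X|-L)_+^j\le j!\,t^{-j}e^{-tL}\,\mathbb Ee^{t|X|}\) for \(j=1,2\). Also \(L_m\nu_m\to0\) faster than any power of \(m\). Therefore
\[
\mathbb EZ^2\le\mathbb E[U^2+2U]\lesssim L_m\nu_m+e^{-tL_m}\lesssim m^{-c_2t/\log|\mathcal B|}.
\]

For the last claim, take \(c_2=1/2\) and \(c_3=t/(2\log|\mathcal B|)\). Choose \(c_1\in(0,1/2)\) so close to \(1/2\) that \(2(1-c)<c_3\). The range for \(\omega\) in (1) is then nonempty. For any \(\omega\) in that range, take \(\nu_m=e^{-m^{c_1}}/s\), \(L_m=\lceil c_2\log_{|\mathcal B|}(m+1)\rceil\) and \(\pi(m)\propto e^{-m^\omega}\). \(\square\)

### 3.2 Consistency and rate

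We turn to the concentration theorem. Intuitively, lemma 1 limits how much weight the data can move onto any one parameter value. This allows us to replace the posterior density by its square root at a small cost, and the expected square root of a likelihood ratio is determined exactly by the Hellinger distance.

**Theorem 4.** *Say \(X_1,X_2,\ldots\) are iid from \(p^*\) with \(\mathbb E|X|<\infty\), as holds when \(p^*\) is subexponential. Say the prior satisfies condition 2, and put \(\eta_N=N^{-c_3/(2c_3+4\omega)}\). Then for every large enough \(M\),*
\[
\mathbb E\big[1-\Pi(B(p^*,M\eta_N)\mid X_1,\dots,X_N)\big]\lesssim 1/N .
\]
*If (1) also holds, then \(\eta_N\le N^{-\frac12(1-(c_1+c_2))}\), and so for every large enough \(M\),*
\[
\Pi\big(B(p^*,MN^{-\frac12(1-(c_1+c_2))})\mid X_1,\dots,X_N\big)\to1\quad\text{in probability.}
\]

*Proof.* Throughout, \(N\) is large and constants do not depend on \(N\), \(m\) or \(M\). Let
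\[
q(\mathbf X)=\sum_m\pi(m)\int p_w(\mathbf X)\,d\Pi_m(w)>0
\]
be the marginal likelihood. On the \(m\)-th submodel, the posterior has density
\[
f_m(v)=\pi(m)\,p_v(\mathbf X)/q(\mathbf X)
\]
with respect to \(\Pi_m\). Bound \(q(\mathbf X)\) below by its \(m\)-th term and apply lemma 1 with \(T=N^2\) and \(\bar\nu=\nu_1\). Whenever \(|\mathbf X|\le N^2\), this gives
\[
f_m(v)\le e^{r_m}\quad\text{for all }m\text{ and }v\in\mathcal S_m,\qquad\text{where }r_m=C_0\,m^{c_2}\log N.\tag{2}
\]
Set \(m_N=\lceil N^{2/(c_3+2\omega)}\rceil\). Then
\[
m_N^{-c_3}\le\eta_N^4,\qquad m_N^\omega\sim N\eta_N^2,\qquad r_{m_N}=o(m_N^\omega),\tag{3}
\]
where the last relation uses \(\omega>c_2\).

*Part one: the marginal likelihood.* By condition 2 and (3), there is a nonrandom \(v_N\in\mathcal S_{m_N}\) with \(\mathbb E\log^2(p^*(X)/p_{v_N}(X))\le C_1^2\eta_N^4\), for a constant \(C_1>0\). Thus \(\log(p^*(\mathbf X)/p_{v_N}(\mathbf X))\) has mean at most \(C_1N\eta_N^2\) and variance at most \(C_1^2N\eta_N^4\). By the inequalities of Markov and Chebyshev, the event
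\[
G_N=\Big\{|\mathbf X|\le N^2\ \text{ and }\ \log\frac{p^*(\mathbf X)}{p_{v_N}(\mathbf X)}\le2C_1N\eta_N^2\Big\}
\]
fails with probability at most \((\mathbb E|X|+1)/N\). On \(G_N\), equations (2) and (3) and the bound \(-\log\pi(m_N)\lesssim m_N^\omega\) give
\[
\frac{p^*(\mathbf X)}{q(\mathbf X)}=\frac{p^*(\mathbf X)}{p_{v_N}(\mathbf X)}\cdot\frac{f_{m_N}(v_N)}{\pi(m_N)}\le e^{2C_2N\eta_N^2}\tag{4}
\]
for a constant \(C_2\).

*Part two: the square root.* On \(G_N\), equations (2) and (4) give, for all \(m\) and \(v\in\mathcal S_m\),
\[
f_m(v)\le\sqrt{e^{r_m}f_m(v)}\le e^{C_2N\eta_N^2}\sqrt{\pi(m)e^{r_m}}\,\sqrt{\frac{p_v(\mathbf X)}{p^*(\mathbf X)}}.
\]
If \(d(p^*,p_v)\ge M\eta_N\), then by independence
\[
\mathbb E\sqrt{\frac{p_v(\mathbf X)}{p^*(\mathbf X)}}=\big(1-d(p^*,p_v)^2\big)^N\le e^{-M^2N\eta_N^2}.
\]
Integrate over these \(v\) against \(\Pi_m\) and sum over \(m\). All terms are nonnegative, so we may exchange the order of integration to get
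\[
\mathbb E\big[1-\Pi(B(p^*,M\eta_N)\mid\mathbf X);\,G_N\big]\le e^{(C_2-M^2)N\eta_N^2}\sum_m\sqrt{\pi(m)e^{r_m}}.\tag{5}
\]

To bound the series, choose \(C_3,\lambda>0\) with \(\pi(m)\le C_3e^{-2\lambda m^\omega}\) for all \(m\). For \(m\le m_N\) we have \(r_m\le r_{m_N}\). For \(m\ge m_N\) we have \(r_m/m^\omega\le r_{m_N}/m_N^\omega\le\lambda\), by (3). Hence \(r_m\le r_{m_N}+\lambda m^\omega\) for all \(m\), and
\[
\sum_m\sqrt{\pi(m)e^{r_m}}\le\sqrt{C_3}\,e^{r_{m_N}/2}\sum_me^{-\lambda m^\omega/2}\le e^{N\eta_N^2}.
\]
For \(M^2\ge C_2+2\), adding the probability that \(G_N\) fails to (5) yields
\[
\mathbb E\big[1-\Pi(B(p^*,M\eta_N)\mid\mathbf X)\big]\le e^{-N\eta_N^2}+\frac{\mathbb E|X|+1}{N}.
\]
Since \(N\eta_N^2\) is a positive power of \(N\), this proves the first claim.

Finally, the upper bound on \(\omega\) in (1) rearranges to \(c_3/(c_3+2\omega)\ge1-c\), that is, \(\eta_N\le N^{-(1-c)/2}\). The second claim follows by Markov's inequality. \(\square\)

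Proposition 3 and the second claim of theorem 4 together give theorem 35 of [1] in full. The rate \(\eta_N\) is strictly faster than the one stated there unless \(\omega\) equals its upper limit in (1), in which case the two agree. We do not claim that \(\eta_N\) is optimal.

### 3.3 Use in practice

Amin et al. [1, section H.3.3] suggest, as a heuristic, dropping the lower bound on stop probabilities and placing a prior directly on the lag. Their covering argument uses that lower bound to control the expected sequence length under each model. Our proof involves only the length of the observed data, so it justifies the heuristic.

**Corollary 5.** *Say \(X_1,X_2,\ldots\) are iid from \(p^*\) with \(\mathbb Ee^{t|X|}<\infty\) for some \(t>0\), and let \(\gamma>0\). Consider the prior that draws \(L\) from a distribution with \(-\log\pi_{\mathrm{lag}}(L)\sim|\mathcal B|^{(1+\gamma)L}\), and then draws independent, unrestricted Dirichlet rows with parameters in \([a,A]\). For every large enough \(M\),*
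\[
\Pi\big(B(p^*,MN^{-t/(2t+4(1+\gamma)\log|\mathcal B|)})\mid X_1,\dots,X_N\big)\to1\quad\text{in probability.}
\]

*Proof.* Put \(L_m=L\) for \(|\mathcal B|^{L-1}\le m<|\mathcal B|^L\), and define \(\pi\) by dividing \(\pi_{\mathrm{lag}}(L)\) equally among these \(m\). Then \(|\mathcal B|^{L_m}\sim m\) and \(-\log\pi(m)\sim m^{1+\gamma}\). Take \(\nu_m=e^{-m}/|\tilde{\mathcal B}|\). By proposition 3, the unrestricted prior satisfies condition 2 with \(c_1=c_2=1\), \(c_3=t/\log|\mathcal B|\) and \(\omega=1+\gamma\). Apply theorem 4. \(\square\)

This prior does not depend on \(t\). A single choice of it is therefore consistent for every subexponential \(p^*\), at a polynomial rate that depends on the tail of the length distribution.
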